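\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\G}{\mathcal{G}}
\newcommand{\zug}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}

\begin{document}
\title{Playing Against a Partially-Known Opponent,\\ One Color at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Color at a Time}
\institute{}
\maketitle

\begin{abstract}
In a \emph{color-restricted adversary} (CRA) game, a controller faces an opponent who secretly follows one of $k$ listed memoryless strategies, called colors. Asta and Avni proved that deciding the winner is NP-complete, with hardness for reachability objectives and membership for parity objectives. Their upper bound identifies a tree structure in the configurations that a strategy can reach and then determines the largest such tree. We give a short proof that needs neither step. Along a play, the sets of colors that remain possible are nonempty and nested. Hence a strategy has at most $k$ plays, each of them is a short lasso, and a verifier can run them one after the other. The same verifier handles parity objectives when the color is drawn at random.
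\keywords{Graph games \and parity games \and partial information}
\end{abstract}

\section{Introduction}
Reactive synthesis~\cite{PR89} views the interaction of a system and its environment as a game on a graph, in which a correct system is a winning strategy for Player~1. A designer may know a good deal about the environment, Player~2, without knowing everything. For instance, a driver may have to work with a device that runs one of a few documented firmware versions and does not announce which.

\paragraph{Color-restricted adversaries.}
Asta and Avni~\cite{AA26} model such situations by \emph{CRA games}. Each of $k$ colors selects one outgoing edge at every Player~2 vertex, and all of her moves must agree with a single color. Player~1 sees the moves, so he can keep track of the set $L$ of colors that are still possible.

\begin{example}\label{ex}
Player~1 wants to visit $w$ infinitely often. From $v_0$ he moves to one of two Player~2 vertices, $a$ and $b$. At $a$, colors $1,2$ lead to $w$ and color $3$ leads to $v_0$. At $b$, colors $2,3$ lead to $w$ and color $1$ leads to $v_0$. The only edge from $w$ leads to $v_0$. Always choosing $a$ loses to color~$3$, and always choosing $b$ loses to color~$1$. Now let him choose $b$ when $L=\set{3}$ and $a$ otherwise. To see that this wins, run it against each color: colors $1$ and $2$ give $(v_0\,a\,w)^\omega$, and color $3$ gives $v_0\,a\,(v_0\,b\,w)^\omega$.
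\end{example}

\paragraph{Deciding the winner.}
There are exponentially many sets $L$, and yet the main theorem of~\cite{AA26} states that deciding the winner is NP-complete. Most of its proof concerns the upper bound, which has three steps. The configurations reachable under a fixed strategy are shown to form a tree with cycles at the bottom (Lem.~2 there). The associated tree of color sets is shown to have at most $2k-1$ nodes, by an exchange argument, an induction, and a recurrence (Lem.~3). Finally, this tree is guessed along with the strategy, and the two are checked against each other (Lem.~4).

We show that the check in Example~\ref{ex} is already an NP verifier. Its analysis concerns a single play at a time, so we never ask how two plays branch or whether they meet again. The simplification lies entirely in the upper bound. For a complete proof of the theorem we also include the known reduction, in condensed form. The only outside fact that the proof uses is the NP-hardness of 3SAT.

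\paragraph{Related work.}
Apart from~\cite{AA26}, the closest work is on \emph{deterministic POMDPs}. Littman~\cite{Lit96} proved NP-completeness for polynomial horizons using small policy trees. Bonet~\cite[Thm.~3, Cor.~5]{Bon09} proved it for reaching a goal in models of polynomial diameter, by bounding the paths and the antichains of an acyclic policy graph. Taking a vertex and a color as the hidden state, his result gives the upper bound for CRA reachability games. It does not address parity objectives. The idea that a deterministic policy has one trajectory per hidden initial state comes from this literature; see also~\cite[App.~E.2]{BPSTJ26}. Bounding a play by the number of vertices times the length of a chain of sets is familiar from generalized reachability games~\cite{FH10}, and~\cite{AA26} uses per-color plays of that length in an integer program for reachability against a random color. Our contribution is to observe that these two ideas alone prove the parity upper bound.

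CRA games are also a deterministic case of multi-environment MDPs~\cite{RS14}, for which almost-sure parity is PSPACE-complete~\cite{CDRS25}.

\section{Games with a Color-Restricted Adversary}\label{sec:def}
We use the model of~\cite{AA26}. An \emph{arena} is $\zug{V,E,k,l}$. Here $\zug{V,E}$ is a directed graph with $n$ vertices, split into the vertices $V_1$ of Player~1 and $V_2$ of Player~2. Every vertex has an outgoing edge, and a \emph{sink} is a vertex whose only outgoing edge is a self-loop. The colors are $[k]=\set{1,\ldots,k}$, with $k\geq 1$. Each edge $e$ leaving a vertex of $V_2$ has an explicitly listed label $l(e)\subseteq[k]$. For each $v\in V_2$ and $g\in[k]$, exactly one edge leaving $v$ has $g$ in its label; we call it the \emph{$g$-edge} of $v$. Thus $k$ is at most the input size, unless $V_2=\emptyset$, in which case colors play no role and we take $k=1$.

\paragraph{Objectives.}
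A \emph{CRA game} $\G$ consists of an arena and an objective. An infinite path satisfies the \emph{reachability} objective $T\subseteq V$ if it contains a vertex of $T$. It satisfies the \emph{parity} objective $p:V\to\set{1,\ldots,d}$ if the largest value of $p$ that occurs infinitely often on it is odd.

\paragraph{Plays.}
A \emph{configuration} is a pair $\zug{v,L}$ with $v\in V$ and $\emptyset\neq L\subseteq[k]$. It belongs to the owner of $v$. Consider an edge $e=\zug{v,u}$.
\begin{itemize}
\item If $v\in V_1$, then $e$ is \emph{legal} and leads to $\zug{u,L}$.
\item If $v\in V_2$, then $e$ is \emph{legal} iff $L\cap l(e)\neq\emptyset$, and it then leads to $\zug{u,L\cap l(e)}$.
\end{itemize}
Given an initial vertex $v_0$, a \emph{play} is an infinite sequence of configurations that starts at $\zug{v_0,[k]}$ and follows legal edges. It is \emph{winning} if its sequence of vertices satisfies the objective.

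\paragraph{Strategies.}
As in~\cite{AA26}, a \emph{strategy} of a player assigns a legal edge to each configuration of that player. A Player~1 strategy is \emph{winning} if it produces a winning play against every Player~2 strategy, and Player~1 \emph{wins} if he has such a strategy.\footnote{Allowing strategies to depend on the whole history does not change the winner. The configurations form a finite turn-based game, and in a finite reachability or parity game one of the players has a memoryless strategy that wins against all strategies of the other~\cite{EJ91}. The proofs below do not use this fact.}

\section{Playing Against One Color at a Time}
This section gives our proof of the main result of~\cite{AA26}.

\begin{theorem}[\cite{AA26}]\label{thm:main}
Given a CRA game and an initial vertex, it is NP-complete to decide whether Player~1 wins. The problem is NP-hard already for reachability objectives, and it is in NP for both parity and reachability objectives.
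\end{theorem}

Hardness comes first. The reduction is that of~\cite{AA26} with the targets merged. Hiding a clause from the player who chooses the assignment is an older device~\cite{MGLA00,Bon09}.

\begin{lemma}\label{lem:hard}
It is NP-hard to decide whether Player~1 wins a CRA reachability game.
\end{lemma}
\begin{proof}
Let $\varphi=C_1\wedge\cdots\wedge C_k$ be a 3CNF formula over $x_1,\ldots,x_m$. Player~1 owns $s_1,\ldots,s_m$ and two sinks, $s_{m+1}$ and $t$. Player~2 owns the $2m$ literals. The game starts at $s_1$ and the target is $t$. For $i\leq m$, the successors of $s_i$ are $x_i$ and $\overline{x_i}$. Each $z\in\set{x_i,\overline{x_i}}$ has an edge to $t$ labeled $\set{g: z\in C_g}$ and an edge to $s_{i+1}$ labeled $\set{g:z\notin C_g}$. The construction takes polynomial time, and every play ends in one of the two sinks.

Suppose that Player~1 has chosen the literals $z_1,\ldots,z_i$ and the play is at $z_i$. Moving to $s_{i+1}$ would leave exactly the colors of the clauses that contain none of $z_1,\ldots,z_i$. So this move is legal iff there is such a clause.

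If $\varphi$ is satisfiable, Player~1 chooses the true literals of a satisfying assignment. Then the move to $s_{m+1}$ is never legal, and he wins. If $\varphi$ is unsatisfiable, such a clause always exists, since $z_1,\ldots,z_i$ can be made true together. Then Player~2 reaches $s_{m+1}$ by avoiding $t$ whenever she can. \qed
\end{proof}

\subsection{Upper bound}
For a Player~1 strategy $\sigma$ and a color $g$, let $\pi_g(\sigma)$ be the play in which Player~1 follows $\sigma$ and Player~2 always takes the $g$-edge. Her moves are legal because they never remove $g$. They come from any Player~2 strategy that takes the $g$-edge at $\zug{v,L}$ whenever $g\in L$.

\begin{lemma}\label{lem:chain}
(a) Every play visits at most $nk$ distinct configurations. (b) Every play in which Player~1 follows $\sigma$ is one of $\pi_1(\sigma),\ldots,\pi_k(\sigma)$. In particular, $\sigma$ is winning iff these $k$ plays are winning.
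\end{lemma}
\begin{proof}
The color sets $[k]=L_0\supseteq L_1\supseteq\cdots$ of a play are nonempty, so at most $k$ of them are distinct. This gives~(a). Let $g$ belong to the smallest of them. Since $g$ is never removed, every move of Player~2 uses the $g$-edge. This gives~(b). \qed
\end{proof}

\begin{lemma}\label{lem:np}
For CRA games with a parity or a reachability objective, deciding whether Player~1 wins is in NP.
\end{lemma}
\begin{proof}
Guess a \emph{table} that lists at most $nk^2$ distinct Player~1 configurations and one legal edge for each. For each color $g$, run the game from $\zug{v_0,[k]}$ until a configuration repeats, using the table for Player~1 and the $g$-edges for Player~2. Reject if a needed entry is missing. Otherwise, each run yields a \emph{lasso}, namely a path followed by a cycle that is repeated forever. Accept iff all $k$ lassos are winning. For parity, this means that the largest value of $p$ on each cycle is odd; for reachability, it means that each lasso meets $T$. By Lem.~\ref{lem:chain}(a), each run makes at most $nk$ moves, so the algorithm takes polynomial time.

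In $\pi_g(\sigma)$, each configuration determines the next. Hence, if no needed entry is missing, the lasso found for $g$ equals $\pi_g(\sigma)$ for every strategy $\sigma$ that extends the table.

If the algorithm accepts, then any such extension is winning, by Lem.~\ref{lem:chain}(b). Conversely, let $\sigma$ be winning, and restrict it to the Player~1 configurations on $\pi_1(\sigma),\ldots,\pi_k(\sigma)$. This table contains every needed entry, and it has at most $k\cdot nk$ entries by Lem.~\ref{lem:chain}(a). Its lassos are the winning plays $\pi_g(\sigma)$, so it is accepted. \qed
\end{proof}

Lemmas~\ref{lem:hard} and~\ref{lem:np} prove Thm.~\ref{thm:main}.

\begin{remark}[Strategy size]
The theorem does not need the bound of~\cite{AA26} that at most $2k-1$ color sets are reachable under a strategy $\sigma$, but the same viewpoint recovers it. If $\sigma$ reaches $\zug{v,L}$ and $g\in L$, then Player~2 has so far used only $g$-edges, so $L$ occurs on $\pi_g(\sigma)$. Two reachable sets that intersect thus occur on a common play and are nested. Add all singletons to the reachable sets and order the resulting family by inclusion. This gives a tree with $k$ leaves in which every inner node has at least two children, so it has at most $2k-1$ nodes. The table in Lem.~\ref{lem:np} therefore needs only $n(2k-1)$ entries.
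\end{remark}

\section{Playing Against a Random Color}
Suppose now that the color is drawn from a known distribution $\Pr$ on $[k]$. The \emph{value} of a strategy $\sigma$, in the sense of Sec.~\ref{sec:def}, is the sum of $\Pr(g)$ over the colors $g$ for which $\pi_g(\sigma)$ is winning. For reachability objectives, \cite{AA26} places the threshold problem in NP through an integer linear program. Our verifier gives this directly and also covers parity.

\begin{corollary}
Given a CRA parity or reachability game, an initial vertex, a rational distribution on the colors, and a rational $\theta$, deciding whether some Player~1 strategy has value at least $\theta$ is in NP.
\end{corollary}
\begin{proof}
Change the final test in Lem.~\ref{lem:np}: accept iff the colors whose lassos are winning have total probability at least $\theta$. This total is the value of every strategy that extends the table. As before, every strategy restricts to a table of at most $nk^2$ entries that contains all the needed ones. \qed
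\end{proof}

\section{Discussion}
CRA games are in NP because Player~2 has only $k$ ways to respond to a fixed strategy, and each response produces a short lasso. The assumption of a unique $g$-edge at each vertex is what makes the first of these statements true. If several outgoing edges may share a color, then Lem.~\ref{lem:chain}(a) still holds and some color still survives every play, but that color no longer determines the play. These are the generalized CRA games, for which deciding the winner is PSPACE-complete~\cite{AA26}.

\end{document}
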